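# Formation Control on Collision-Safe Planar Roadmaps: A Tight Exponent for the Loss of Distance Optimality

Claude

*Autonomous unpublished manuscript*

*Abstract*— Yu and LaValle compute distance optimal formation plans on unit-edge graphs where agents can collide only at a vertex or head-on along an edge. They ask how much optimality is lost when such a graph stands in for Euclidean space. We answer this for discs of radius $r>0$ and a fixed graph covering the plane. Every such graph, periodic or not, lengthens some trip of length at most $L$ by $L^{1/2-o(1)}$. For $r\le\sqrt2/4$, we construct one graph that lengthens no such trip by more than $L^{1/2+o(1)}$, for all $L$ at once. For $r>\sqrt2/4$, the worst-case loss is at least linear in $L$. Time optimality fares worse: on every such graph, some large swarms of fixed density are slowed by a factor bounded away from one. The first lower bound uses the two-ends Furstenberg inequality of Wang and Wu.

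## I. INTRODUCTION

Yu and LaValle [11] showed that $n$ indistinguishable agents on a connected graph can reach a goal formation with minimum total distance in at most $n+\ell-1$ steps, where $\ell$ is the largest distance from an initial vertex to a goal vertex. Their graphs have unit edges and admit only "meet" and "head-on" collisions, as the square grid does for discs of radius up to $\sqrt2/4$. They propose handling continuous workspaces by laying down such a graph, not necessarily a grid, and they leave its effect on optimality open. This paper determines how far that proposal can go in the plane. For radii $0<r\le\sqrt2/4$, the least possible worst-case detour on trips of length at most $L$ is $L^{1/2\pm o(1)}$ (Theorems 5 and 10). For larger radii it is $\Omega(L)$ (Theorem 6). The exponent $1/2$ also governs the loss per agent in a formation (Corollary 11). Finally, for swarms with sufficiently large spacing $s$, every fixed graph loses a factor $1+\Omega(s^{-2})$ in worst-case convergence time (Theorem 12).

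Discretizations in robotics are usually lattices. Their detours are analyzed in [2], and they support constant-factor approximations of the optimal time for many discs [4], [5]. No periodic graph reproduces Euclidean distance asymptotically [6]. If paths may instead be tailored to the instance, well-separated unlabeled discs can be moved with only a constant additive loss per agent [9]. Our lower bound shows that no fixed graph of the kind used in [11] can match this.

Aperiodic graphs can do better than lattices. Radin and Sadun [7] proved that the pinwheel tiling has detour $o(L)$. Cai et al. [3] used a hierarchy of highways to obtain error $O(L^{8/9})$ on a grid with freely chosen edge weights. Aldous and Kendall [1] showed that random lines give logarithmic expected detour when junctions cost nothing. None of these models imposes collision safety. Our construction borrows the highway hierarchy from [3] and the use of random lines from [1]. Our main lower bound rests on an incidence theorem of Wang and Wu [10], which builds on Ren and Wang [8]. We know of no earlier polynomial lower bound that covers all collision-safe graphs.

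Section II gives the model and an example. Section III proves the lower bounds on distance, and Section IV gives the construction. Section V treats formations, and Section VI concludes.

## II. MODELING DISCRETIZATIONS OF THE PLANE

### A. Safe Roadmaps and Their Excess

Let $G$ be a connected graph whose vertices are points of the plane and whose edges are straight segments of unit length. Edges may cross. Write $dist$ for graph distance. The *excess* of two vertices $a,b$ is $dist(a,b)-|a-b|$, and

$$exc(L)=\sup\{dist(a,b)-|a-b| : |a-b|\le L\}.$$

We call $G$ a *roadmap* if $exc(L)$ is finite for all $L$ and every point of the plane is within some fixed distance $\rho$ of a vertex.

In each time step, an agent either waits or traverses one edge at unit speed. Two agents *meet* if they occupy the same vertex at the beginning or end of the step. They collide *head-on* if they traverse one edge in opposite directions. A roadmap is *$r$-safe* if two agents that do neither always stay at distance at least $2r$ during the step. This is the standing assumption of [11] for discs of radius $r$. Considering waiting agents shows that $r\le1/2$ and that

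$$\text{each vertex is at distance at least } 2r \text{ from all other vertices and all edges not incident to it.}\tag{1}$$

**Problem 1 (Safe Discretization)** *Given $r>0$, how slowly can $exc(L)$ grow on an $r$-safe roadmap?*

### B. A Motivating Example

The square grid is $\sqrt2/4$-safe, and a diagonal trip of length $L$ has excess $(\sqrt2-1)L$. To do better, one can lay straight lanes in many directions, with junctions about $w$ apart. By [1], finding suitable lanes should cost about $w$, up to a logarithm. By (1), however, two lanes cannot cross at a small angle unless one of them bends. If each junction costs a constant, the total loss is about $w+L/w$, which is smallest at $w=\sqrt L$.

This calculation is only a guide. A lower bound must exclude designs in which many lanes share a few junctions. A construction must serve all values of $L$ with one graph.

## III. BOUNDING THE EXCESS FROM BELOW

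Fix an $r$-safe roadmap. In this section, $A\lesssim B$ means $A=O(B)$, with constants that may depend on $r$, $\rho$ and the exponents $\varepsilon,\eta$ below.

A *step* of a walk is a directed edge. Its *loss* relative to a unit vector $u$ is $1-\cos\theta$, where $\theta$ is its angle with $u$. Thus the total loss of a walk is its length minus its advance along $u$. Since $\sin^2\theta\le2(1-\cos\theta)$, the Cauchy–Schwarz inequality shows that

$$\text{a walk with } N \text{ steps and loss } \lambda \text{ moves at most } \sqrt{2N\lambda} \text{ perpendicular to } u.\tag{2}$$

Call a step *flat* if its angle with the positive $x$-axis is less than $r/2$. Put $\gamma=r/8$. Relative to a rightward direction with slope in $[-2\gamma,2\gamma]$, each non-flat step has loss at least $1-\cos(r/4)$.

Suppose that a walk passes from the left of a vertical strip to its right. Its *traversal* of the strip is the subcurve that ends at its first visit to the right side and starts at its last preceding visit to the left side.

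**Lemma 2** *Let $P,Q$ be traversals of one strip, with $P$ starting below $Q$ and ending above it. Then some common point of $P$ and $Q$ lies on a non-flat step of one of them.*

PROOF. First suppose that two flat steps $ab$ and $a'b'$, with directions $u$ and $u'$, share a point $a+tu=a'+t'u'$, where $t\ge t'$. Since $|u-u'|<r$, the vertex $a'$ is within $r$ of the edge $ab$, and $b$ is within $r$ of the edge $a'b'$. By (1), $a'\in\{a,b\}$ and $b\in\{a',b'\}$. Hence either the steps coincide, or their only common point is $a'=b$.

The curves $P$ and $Q$ intersect. Let $z$ be the first common point along $P$. It is not the starting point of either curve. Consider the steps on which $P$ and $Q$ first reach $z$. Neither step begins at $z$, so if both are flat, they coincide. The curves then share points just before $z$, a contradiction. □

We need the following result. It is the planar two-ends Furstenberg inequality [10, Theorem 2.1], with two-ends exponents $\eta$ and $\eta/2$. Here $|Y|$ denotes area.

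**Theorem 3 (Wang and Wu)** *For each $\eta\in(0,1)$ there is $c_\eta>0$ such that the following holds for small $\delta>0$. Take a family of lines with $\delta$-separated directions. For each line $l$, let $Y(l)$ be a union of discs of radius $\delta$, centered on $l$ and contained in the unit disc. Suppose that $|Y(l)|\ge\lambda\delta$, and that $|Y(l)\cap B|\le\delta^{\eta/2}|Y(l)|$ for every disc $B$ of radius $\delta^\eta$. Then*

$$\Big|\bigcup_l Y(l)\Big|\ge c_\eta\,\delta^{\eta}\lambda^{1/2}\sum_l|Y(l)|.$$

**Lemma 4** *Fix $0<\eta<1/10$. Let $k$ be a sufficiently large integer and let $E\ge1$. If all pairs of vertices in some disc of radius $10k^2E$ have excess at most $E$, then $E\ge k^{2-9\eta}$.*

PROOF. We find a region in which many nearly straight shortest paths cross, and then show that they cross in many different places. Center the disc at the origin and set

$$U=kE,\qquad \Lambda=k^2E,\qquad R=\lceil k^\eta\rceil,\qquad w=2RU/\gamma .$$

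*1) Choosing paths.* Consider the *guide lines* $y=\alpha x+mU$, where $\alpha=\pm\gamma(1+i/k)$ and $i,m$ are integers with $0\le i<k$ and $|m|\le2k$. For each guide, take a shortest path between vertices nearest to its points at $x=-2\Lambda$ and $x=2\Lambda$. Measure its loss in the direction of the guide.

There are $O(k^2)$ paths. Each has $O(\Lambda)$ steps and loss at most $E+4\rho\lesssim E$. By (2), each stays within $O(\sqrt{\Lambda E})=O(U)$ of its guide.

*2) Choosing a region.* Call the points of $(4w\mathbb Z)^2\cap[-\Lambda,\Lambda]^2$ *centers*. There are $\gtrsim(k/R)^2$ of them. A path *belongs* to a center $(x_0,y_0)$ if its guide passes within vertical distance $RU$ of that center. For each slope, $2R$ or $2R+1$ paths belong to each center. For these paths, take the traversals of the strip $|x-x_0|\le w$. The loss of a traversal counts every step that it uses wholly or partly.

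A path belongs to at most one center in each column, and the strips of different columns are at least $2w$ apart. Hence no step of a path is counted twice. The total loss is $O(k^2E)$, so for some center the traversals have total loss $O(R^2E)$. Fix this center.

Let $\mathcal A$ consist of the $Rk$ traversals of least loss among those with positive guide slope. Define $\mathcal B$ likewise for negative slopes. We kept at most half of each kind, so each kept traversal has loss $O(RE/k)$. It also has $O(RU)$ steps. By (2), it lies within $O(RE)$ of a line parallel to its guide.

On the left side of the strip, the guides of $\mathcal A$ have height at most $y_0-RU$, and those of $\mathcal B$ have height at least $y_0+RU$. On the right side these roles are reversed. Since $R$ is large, Lemma 2 applies to every pair in $\mathcal A\times\mathcal B$.

*3) Counting crossings.* Move the center to the origin and divide all lengths by $4w$. Put $\delta=1/k$. Each kept traversal now lies in the disc of radius $1/2$ and within $O(\delta)$ of its line.

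Tile the plane by square *cells* of side $\delta$. Mark a cell if it meets a non-flat step of a kept traversal. In the original units a cell has side $8RE/\gamma\ge1$, so a step meets $O(1)$ cells. Each non-flat step has loss $\gtrsim1$. Therefore

$$\#\{\text{marked cells}\}\lesssim R^2E.\tag{3}$$

Each pair in $\mathcal A\times\mathcal B$ meets a common marked cell. It meets only $O(1)$ common cells, because its two slopes differ by at least $2\gamma$. Sort the marked cells dyadically by the numbers of members of $\mathcal A$ and $\mathcal B$ that they meet. We obtain $a,b\ge1$ and a set $\mathcal X$ of $X$ marked cells, each meeting between $a$ and $2a$ members of $\mathcal A$ and between $b$ and $2b$ members of $\mathcal B$, with

$$\frac{(Rk)^2}{\log^2k}\lesssim Xab\lesssim(Rk)^2.\tag{4}$$

By symmetry, assume $a\ge b$. For $P\in\mathcal A$, let $y(P)$ count the cells of $\mathcal X$ that $P$ meets. Each member of $\mathcal B$ meets $O(1)$ of these cells, so $y(P)\lesssim Rk/b$. On the other hand, $\sum_P y(P)\ge Xa$. By (4), there are $\gtrsim Rk/\log^2k$ traversals $P$ with

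$$y(P)\gtrsim\frac{Rk}{b\log^2k}.\tag{5}$$

At most $2R+1$ of them share a slope, and distinct slopes differ by at least $\gamma/k$. We may thus select $\gtrsim k/\log^2k$ of them with $\delta$-separated directions.

*4) Applying Theorem 3.* For each selected $P$, project the centers of its $y(P)$ cells onto its line. Let $Y(P)$ be the union of the discs of radius $\delta$ about these projections. These discs have bounded overlap, so $|Y(P)|$ is comparable to $\delta^2y(P)$. By (5), $|Y(P)|\ge\delta/b$ for large $k$.

A disc of radius $2\delta^\eta$ has radius $O(U)$ in the original units. It therefore meets $O(1)$ paths of each slope, and hence $O(k)$ members of $\mathcal B$. It follows that it contains $O(k/b)$ of the cells counted by $y(P)$. By (5), any disc of radius $\delta^\eta$ contains at most a fraction $O(\log^2k/R)$ of $Y(P)$. For large $k$, this is at most $\delta^{\eta/2}$.

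All the sets $Y(P)$ lie within $O(\delta)$ of the cells of $\mathcal X$. Theorem 3, with $\lambda=1/b$, now gives

$$X\gtrsim\delta^\eta b^{-1/2}\cdot\frac{k}{\log^2k}\cdot\frac{Rk}{b\log^2k}\ge\frac{k^2}{b^{3/2}\log^4k}.$$

By (4) and $a\ge b$, we also have $X\lesssim R^2k^2/b^2$. Comparing the two bounds yields $b^{1/2}\lesssim R^2\log^4k$, and then $X\gtrsim k^2/(R^6\log^{16}k)$. By (3), $E\gtrsim k^2/(R^8\log^{16}k)$. For large $k$ this implies $E\ge k^{2-9\eta}$. □

**Theorem 5** *Let $r>0$ and $0<\varepsilon<1/2$. On any $r$-safe roadmap, for all $L\ge L_0(r,\rho,\varepsilon)$, every disc of diameter $L$ contains two vertices with excess greater than $L^{1/2-\varepsilon}$.*

PROOF. Otherwise, apply Lemma 4 with $E=L^{1/2-\varepsilon}$, $k=\lfloor\sqrt{L/(20E)}\rfloor$ and $\eta=\varepsilon/9$. It gives $E\ge k^{2-\varepsilon}$. But $k\gtrsim L^{1/4+\varepsilon/2}$, so $E\lesssim k^{2-4\varepsilon}$. For large $L$ this is a contradiction. □

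If the discs are too large for the square grid, no junction can be passed in a straight line. This gives a much stronger bound.

**Theorem 6** *If $r>\sqrt2/4$, then for every $r$-safe roadmap there is $c>0$ such that $exc(L)\ge cL$ for all large $L$.*

PROOF. Edges meet only at common vertices. Otherwise, an end of one edge would be within $1/2<2r$ of a non-incident edge, contrary to (1).

Let two edges meet at an angle $\psi\le\pi$. One agent may enter their common vertex while another leaves it. At mid-step the agents are $\sin(\psi/2)$ apart, so $\psi\ge\psi_0:=2\arcsin(2r)>\pi/2$. Hence all degrees are at most three. At a vertex of degree three, every angle is at most $2\pi-2\psi_0$. A path through that vertex therefore turns by at least $\tau:=2\psi_0-\pi>0$.

Measure loss in the positive $x$-direction. Put

$$M_1=6\rho+6+exc(4\rho+4),$$

and fix an even integer $M>2M_1+4$. We claim that every simple path $P$ of $M$ steps has loss at least $c_0=\min\{1/(2M),\,1-\cos(\tau/2)\}$.

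Suppose that its loss is less than $1/(2M)$, and let $p$ be its middle vertex. By (2), $P$ stays within vertical distance $1$ of $p$. It extends horizontally more than $M_1+1$ on each side of $p$. Take vertices within $\rho$ of the two points $p\pm(0,\rho+2)$. A shortest path between them stays within $M_1$ of $p$, so it must meet $P$ away from the ends of $P$. The first meeting point has degree three. One of the two steps of $P$ at that vertex has loss at least $1-\cos(\tau/2)$, which proves the claim.

Now take a shortest path between vertices nearest to $(0,0)$ and $(L-2\rho,0)$. Its loss is at most $exc(L)+4\rho$. Splitting it into blocks of $M$ steps shows that its loss is at least $c_0\lfloor(L-4\rho)/M\rfloor$. □

## IV. BUILDING A ROADMAP WITH NEARLY MINIMAL EXCESS

We first lay straight lanes at every scale. We then cut short gaps so that the lanes become disjoint, and connect what remains by a grid of local roads. All implicit constants in this section are absolute.

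For each *level* $j\ge1$, put $k_j=2^j$ and $a_j=2^{\sqrt j}$. We write $k$ for $k_j$ when the level is clear. Given integers $b_i$ for $|i|\le k$, let $\mathcal L_j$ consist of the lines

$$y=\frac ik\,x+k^2b_i+k^3m\qquad(|i|\le k,\ m\in\mathbb Z)$$

and their reflections in the diagonal $y=x$.

**Lemma 7** *The $b_i$ can be chosen so that every disc of radius $k^2$ meets $O(j)$ lines of $\mathcal L_j$.*

PROOF. It suffices to treat the unreflected lines. Choose the $b_i$ independently and uniformly from $\{0,\ldots,k-1\}$. The family has periods $(k^4,0)$ and $(0,k^3)$, so we need only consider the $k^3$ squares of side $k^2$ that tile one period.

Such a square meets at most three lines of a given slope, and it meets at least one with probability at most $3/k$. The probability that it meets lines of at least $t$ slopes is at most $\binom{2k+1}{t}(3/k)^t\le9^t/t!$. For $t=Cj$ with $C$ a large integer, this is less than $k^{-3}$. A union bound finishes the proof. □

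Place marks $k^4$ apart on each line of $\mathcal L_j$. A *lane* of level $j$ is a segment of length $3k^4$ between two marks. Divide each lane into unit *pieces*. To *set* a lane is to shift it along a fixed unit normal by an integer in $\{0,\ldots,k^2-1\}$ and to choose which of its pieces to keep.

**Lemma 8** *All lanes can be set so that:*

*1) kept pieces of different lanes, of levels $j\le j'$, are at distance at least $a_j$;*

*2) each lane of level $j$ drops $O(j^4a_jk_j^2)$ pieces.*

PROOF. Each lane has finitely many settings, and each constraint concerns at most two lanes. By compactness, it suffices to treat finite sets of lanes with a uniform constant in 2). Process the lanes in order of nonincreasing level. For a lane of level $j$, drop the pieces at distance less than $a_j$ from a previously kept piece. This ensures 1). It remains to choose the shift.

We claim that any disc of radius $3k_j^2$ meets previously kept pieces from only $O(j^4)$ lanes. Put $j^*=(2j+3)^2$, so that $a_{j^*}>6k_j^2$. By 1), at most one lane of level at least $j^*$ contributes. For $j\le j'<j^*$, shifts at level $j'$ are smaller than $k_{j'}^2$, so Lemma 7 shows that $O(j')$ lanes of that level contribute. Summing over $j'$ proves the claim.

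Over all $k^2$ shifts, the midpoints of the new lane's pieces form a $3k^4\times k^2$ array with unit spacing. Split it into $3k^2$ blocks of size $k^2\times k^2$. By the claim, the earlier pieces that can cause a drop in a given block lie on $O(j^4)$ lines. Each line is within $a_j+1$ of only $O(a_jk^2)$ points of the block. Thus there are $O(j^4a_jk^4)$ drops over all shifts, and some shift has $O(j^4a_jk^2)$. □

Put $D=10^5$ and enlarge the whole picture by the factor $D$. The maximal runs of kept pieces become segments of integer length at least $D$, at pairwise distance at least $D$.

**Lemma 9** *For any such family of segments, there is a $\sqrt2/4$-safe roadmap with $\rho\le100$ that contains each segment as a straight path and satisfies $dist(a,b)=O(|a-b|+1)$.*

PROOF. Two conditions suffice for safety: edges with a common vertex form an angle of at least $90^\circ$, and all other pairs of edges are at distance at least $1/\sqrt2$. Indeed, these imply (1) for $r=\sqrt2/4$, which covers waiting agents. Two agents that move on adjacent edges without meeting must enter and leave the common vertex, respectively. At time $t\in[0,1]$ their distance is then at least $\sqrt{t^2+(1-t)^2}\ge1/\sqrt2$.

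Start with the lines $x\in100\mathbb Z$ and $y\in100\mathbb Z$, with vertices at their integer points. A *street* is the part of a line between consecutive junctions. Add the given segments, divided into unit edges. Near each segment $\sigma$ with slope in $[-1,1]$, make the following changes. For the other segments, exchange the two axes.

1) Delete the edges and inner vertices of every horizontal street that comes within $200$ of $\sigma$.

2) For each vertical line within distance $5$ of $\sigma$, let $p$ be a vertex of $\sigma$ nearest to it. Let $q^\pm$ be the points of the line at heights $\lfloor p_y\rfloor\pm100$. Delete the part of the line strictly between them.

3) Let $\nu$ be the upward unit normal of $\sigma$. Add the edges from $p$ to $p\pm\nu$, and join $p\pm\nu$ to $q^\pm$ by zigzags.

Here a *zigzag* along a chord of length $h$ has $m$ unit edges, where $m$ is the even integer in $[h,h+2)$. The edges alternate between the angles $\pm\arccos(h/m)$ with the chord. Our chords have vertical extent at least $98$ and horizontal extent less than $6$. Hence every zigzag edge is within $16^\circ$ of vertical, and the rerouted line stays within $7$ of its old position.

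We check the two conditions. The angles at $p$ are $90^\circ$ or $180^\circ$. Follow the rerouted line upward from $p$. All its nearby edge directions lie in a cone of opening at most $61^\circ$ that contains $\nu$. Consecutive edges therefore form angles greater than $90^\circ$. Projection on the axis of the cone shows that nonconsecutive edges are at least $\cos31^\circ>1/\sqrt2$ apart. After its first edge, the path stays at distance at least $1$ from the line of $\sigma$. The same holds downward from $p$.

Different rerouted lines are far apart, and unchanged vertical lines are more than $5$ from $\sigma$. No remaining horizontal street comes near a new edge or a vertex deleted in step 2). All changes occur within $300$ of $\sigma$, so different segments do not interfere. Thus both conditions hold.

Near $\sigma$, every vertical line survives as an unbroken path, which gives $\rho\le100$. Every vertex there is $O(1)$ steps from such a path. Two vertices within distance $300$ can be joined by walking to vertical lines, following them for $O(1)$ steps to an intact horizontal line, and crossing along it. Chaining such connections gives the distance bound. □

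**Theorem 10** *There is a $\sqrt2/4$-safe roadmap with*

$$exc(L)=O\big(L^{1/2}\,2^{\sqrt{\log_2L}}\big)\qquad\text{for all }L\ge2.$$

PROOF. Apply Lemma 9 to the segments obtained from Lemma 8. Assign to each point of the plane a nearest vertex, and let $\Delta(x,y)$ be the graph distance between the vertices assigned to points $x$ and $y$. Then $\Delta$ satisfies the triangle inequality. Put

$$F(d)=\sup\{\Delta(x,y)-|x-y|:|x-y|\le d\}.$$

Suppose that $x',y'$ lie on one shifted and enlarged lane of level $j$. We can travel along its kept runs and bridge each dropped piece in $O(1)$ steps. Hence

$$\Delta(x',y')\le|x'-y'|+O(j^4a_jk^2).\tag{6}$$

Now let $|x-y|=d$ be large, and take the least $j$ with $Dk_j^4\ge d$. Some enlarged line of $\mathcal L_j$ passes within $O(k^3)$ of $x$ and makes an angle $O(1/k)$ with $xy$. Thus some lane of level $j$ contains the projection of $xy$ onto its line, and every point of $xy$ is within $O(k^3)$ of that lane.

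Take the points of $xy$ at distance $d/16$ from its two ends, and let $x',y'$ be their projections onto the lane. Then $|x'-y'|\le7d/8$, while

$$|x-x'|,\ |y-y'|\le\sqrt{(d/16)^2+O(k^6)}\le d/16+O(k^2).$$

For large $d$, these two distances are at most $d/8$. Together with (6), this gives

$$F(d)\le2F(d/8)+O\big(d^{1/2}\,2^{\sqrt{\log_2d}}\big).$$

By Lemma 9, $F$ is bounded on bounded intervals. Since $2/\sqrt8<1$, iterating the recurrence proves the theorem. □

## V. CONSEQUENCES FOR FORMATIONS

An *instance* consists of two disjoint sets of $n$ vertices, the initial and goal formations. Let $D_G$ and $T_G$ be its least total distance and least convergence time on the roadmap. Let $D_E$ and $T_E$ be the corresponding infima for indistinguishable discs of radius $r$ that move freely in the plane, without overlap, at speed at most one.

### A. Total Distance

**Corollary 11** *Fix $0<\varepsilon<1/2$.*

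*1) For every $r$-safe roadmap, every $n$ and all large $L$, some instance with $n$ agents has $D_E\le nL$ and $D_G\ge D_E+nL^{1/2-\varepsilon}$.*

*2) Let $r\le\sqrt2/4$. On the roadmap of Theorem 10, every instance has a collision-free plan with total distance at most*

$$D_E+O_\varepsilon\big(n(D_E/n)^{1/2+\varepsilon}\big)$$

*and convergence time at most $n+\ell_E+O_\varepsilon(\ell_E^{1/2+\varepsilon})$. Here $\ell_E$ is the largest Euclidean distance from an initial vertex to a goal vertex.*

PROOF. For 1), apply Theorem 5 in $n$ discs of diameter $L$ that are more than $n(L+exc(L))+1$ apart. Place one initial vertex and one goal vertex at the pair found in each disc. No distance optimal plan moves an agent between discs, and in free space all agents can move straight.

For 2), the cheapest Euclidean assignment has cost at most $D_E$. By Theorem 10 and the concavity of $t^{1/2+\varepsilon}$, its graph cost obeys the stated bound. By [11, Theorem 8], a collision-free plan attains the minimum graph cost of an assignment within $n+\ell-1$ steps. We apply that theorem to a finite subgraph containing a shortest path for every initial–goal pair. Finally, $\ell\le\ell_E+exc(\ell_E)$. □

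### B. Convergence Time

On the roadmap of Theorem 10, the ratio $D_G/D_E$ tends to one as the average trip grows, whatever the number of agents. No safe roadmap has this property for time.

**Theorem 12** *For each $r>0$ there is $c>0$ such that the following holds on every $r$-safe roadmap. For each $s\ge\max\{\rho,1\}$ and all large $L$, there is an instance whose agents are pairwise at least $s$ apart in both formations, with*

$$T_E\le L+2\rho\qquad\text{and}\qquad T_G\ge(1+c/s^2)L.$$

PROOF. Here implicit constants depend only on $r$. Let $u_\pm$ be the rightward unit vectors of slopes $\pm\gamma$, where $\gamma=r/8$. Let $Z$ consist of the points of $(3s\mathbb Z)^2$ within $\gamma L/10$ of the origin, so that $n=|Z|\gtrsim L^2/s^2$.

For each $u\in\{u_+,u_-\}$, form an instance by moving the points of $Z-Lu/2$ and of $Z+Lu/2$ to nearest vertices. In free space, the agents can move to the points of $Z-Lu/2$, translate rigidly, and move to their goals. Thus $T_E\le L+2\rho$.

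Put $\kappa=c/s^2$, and suppose that both instances have plans of duration at most $(1+\kappa)L$. In each plan, the total loss relative to its direction is at most $n(\kappa L+2\rho)\le2\kappa Ln$. So at least half of its agents have loss at most $4\kappa L$. By (2), these agents move at most $4\sqrt\kappa\,L$ sideways. For small $c$, they stay within $\gamma L/5$ of the line $\mathbb Ru$.

Apply Lemma 2 in the strip $|x|\le L/3$. For at least $n^2/4$ pairs of agents, one from each plan, a non-flat step of one meets the route of the other.

The two plans contain $O(\kappa Ln)$ non-flat steps. A route that meets a given step visits a vertex within distance $2$ of that step's start. By (1) there are $O(1)$ such vertices, and each is visited by $O(L)$ agents during a plan. Hence $n^2\lesssim\kappa L^2n$, which gives $\kappa\gtrsim s^{-2}$. For small $c$ this is a contradiction, so one of the two instances has the required property. □

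## VI. CONCLUSION AND OPEN PROBLEMS

For discs of radius at most $\sqrt2/4$, a single planar roadmap makes the planner of Yu and LaValle asymptotically distance optimal. The loss per agent has exponent $1/2$, and no safe roadmap improves that exponent. Above this radius, a constant fraction of the distance is lost in the worst case. For every positive radius, large swarms of fixed density lose a constant fraction of the time in the worst case.

Three questions remain. Theorems 5 and 10 differ by a factor $L^{o(1)}$, and we do not know whether excess $O(\sqrt L)$ is attainable. We have no upper bound matching the dependence on $s$ in Theorem 12. Finally, our lower bounds rely on paths being forced to cross, so they do not determine the excess in three dimensions.
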